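\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Yv}{\widetilde Y}
\newcommand{\Yb}{\overline Y}

\title{Adaptation by majority vote in a simple model for random forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
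In the centered random forest model of Breiman, Biau, and Klusowski, rates that depend only on the number of relevant features are obtained by assuming that the split probabilities have been tuned to those features. We show that voting can replace the tuning. Let each tree draw its split probabilities and its depth at random, independently of the data, and predict with the median of the trees. For binary responses this is the usual majority rule. For every piecewise smooth regression function and every bounded design density, the squared error at almost every point is at most $n^{-2/(S+2)+o(1)}$ in probability, where $S$ is the number of nonzero partial derivatives at that point. Nearly all of the trees are much less accurate, but their votes cancel. If the noise has a bounded density, the exponent is exact, and the tree that casts the deciding vote has asymptotically optimal split frequencies and depth. Two related forests attain adaptive minimax exponents in mean squared error, one for sparse monotone functions and one for unknown smoothness and intrinsic dimension. In contrast, no average of trees grown without the responses can guarantee a rate better than $n^{-4/(d+4)}$ in $d$ dimensions, even when $S=1$. Finally, we determine the best worst-case exponent of a vote among midpoint trees over all sparse Lipschitz functions.
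\end{abstract}

\section{Introduction}

Random forests \cite{breiman2001} combine many randomized trees, by averaging in regression and by majority vote in classification. Part of their success is attributed to their ability to ignore irrelevant features. The usual explanation places this ability in the trees, whose splits are chosen to fit the responses. This paper shows that the step which combines the trees can select features on its own.

Let $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ be i.i.d.\ copies of $(\bX,Y)\in[0,1]^d\times\mathbb{R}$. We write $\mu$ for the law of $\bX$, $\lambda$ for Lebesgue measure, $\bx^{(j)}$ for the $j^{\text{th}}$ coordinate of $\bx$, and
$$
f(\bx)=\E[Y\mid\bX=\bx],\qquad \sigma^2(\bx)=\mathrm{VAR}(Y\mid\bX=\bx).
$$
The dimension $d$ is fixed, $\log$ is the natural logarithm, and $c,C$ are positive constants that may change from line to line. The following assumption is in force throughout.

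\begin{assumption}\label{ass:data}
There are constants $\sigma_0,B>0$ such that $\sigma(\bx)\geq\sigma_0$ and $\E[|Y|^3\mid\bX=\bx]\leq B^3$ for all $\bx$. In particular, $|f|\leq B$.
\end{assumption}

The noise may be skewed and heteroscedastic. Binary labels are covered when the class probabilities stay away from $0$ and $1$.

The \emph{centered random forest} was proposed by Breiman \cite{breiman2004} to explain adaptation to sparsity. Each node picks feature $j$ with probability $p_j$ and is cut at its midpoint, and the trees are averaged. Suppose that $f$ is Lipschitz and depends on a set $\calS$ of $S$ \emph{strong} features, that $\bX$ is uniform, and that $p_j=1/S$ on $\calS$. Biau \cite{biau2012} proved a rate of convergence that does not involve $d$. Klusowski \cite{klusowski2021} found the exact exponent: at the best depth, and up to logarithmic factors, the mean squared prediction error is
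\begin{equation}\label{eq:old}
n^{-\alpha_S},\qquad \alpha_S=\frac{2\log_2(1-S^{-1}/2)}{2\log_2(1-S^{-1}/2)-1}.
\end{equation}
Two difficulties remain. For $S\geq2$, the exponent $\alpha_S$ is smaller than the minimax exponent $2/(S+2)$ \cite{stone1982}. More seriously, the probabilities and the depth must be chosen with knowledge of $\calS$. Both papers suggest learning the probabilities from impurity decreases on a second sample, and support this with partial arguments; see \cite[Section 3]{biau2012} and \cite[Section 3.3]{klusowski2021}.

\paragraph{New contributions.}
We let every tree guess its tuning parameters, and replace the average of the trees by their median $\Yv(\bx)$.
\begin{enumerate}[(a)]
\item Our main result, Theorem~\ref{thm:main}, concerns centered trees whose split probabilities are uniform on the simplex and whose depth is random. The resulting predictor has no tuning parameter: it is the median of the sample means over all nonempty dyadic boxes that contain $\bx$ and have volume at least $1/n$. For every piecewise $C^\infty$ function, every bounded design density, and noise with bounded density, we show that at almost every $\bx$,
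\begin{equation}\label{eq:new}
\frac{\log|\Yv(\bx)-f(\bx)|}{\log n}\longrightarrow-\frac{1}{S(\bx)+2}\quad\text{in probability},
\end{equation}
where $S(\bx)=\#\{j:\partial_jf(\bx)\neq0\}$. The tree that attains the median spends a fraction $1/S(\bx)+o(1)$ of its splits on each of these features. The optimal probabilities assumed in \eqref{eq:old} are therefore an output of the vote.

\item We prove bounds on the mean squared prediction error for two related forests, again with partitions that are independent of the data. The first attains $n^{-2/(S+2)}$ up to a logarithmic factor, without knowing $\calS$ or $S$, on a class that contains the sparse linear models and has this minimax rate (Theorem~\ref{thm:mse}). The second competes with the best partition into dyadic cubes, for every $f$ and every design (Theorem~\ref{thm:depth}).

\item We show that averaging cannot do this. Every average of trees grown without the responses has error at least $cn^{-4/(d+4)}$ for some analytic function of one feature (Theorem~\ref{thm:average}). We also find the limit of voting. Uniformly over all $S$-sparse Lipschitz functions, the best exponent for a vote among midpoint trees is $2/(r+2)$, where $r$ is the least integer with $\binom rS>\frac12\binom dS$ (Theorem~\ref{thm:worst}).
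\end{enumerate}

The familiar reason for taking a median is that it discards a bad minority. That is not the reason for \eqref{eq:new}, since only a vanishing fraction of the trees attain this rate. A tree that is too deep errs upward or downward with nearly equal probability. A tree that is too coarse along a strong feature errs in a direction given by one binary digit of $\bx$, and the digits of almost every point are balanced. Both groups cancel, and the few well-tuned trees decide the outcome.

\paragraph{Related results.}
Majority votes of purely random trees were shown to be consistent in \cite{bdl2008}. Gao and Zhou \cite{gao2020} obtained the excess risk bounds $O(n^{-1/(8d+2)})$ for uniform splits and $O(n^{-1/(3.87d+2)})$ for midpoint splits. The $d$-dimensional minimax rate can be reached by controlling the shape of the cells, as in Mondrian forests \cite{mourtada2020}, balanced splitting \cite{zhang2024}, and shape-regular trees \cite{bettinger2026}. These rates depend on the ambient dimension. Results on adaptation to sparsity use the responses to choose the partition, whether greedily \cite{scornet2015,mei2026}, by empirical risk minimization \cite{donoho1997,xu2026}, or through a posterior distribution. In the last group, Linero \cite{linero2018} puts a Dirichlet prior on the split probabilities. We use such a prior but never update it.

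Adaptive rates are also available from methods that test or select bandwidths \cite{lepski1997,lafferty2008,miller2010}, and local polynomials can exploit smoothness beyond the first order. We do not claim better rates than these methods. The point is that a plain vote adapts with no selection step.

Median aggregation has been used for robustness in bagging \cite{buhlmann2003} and in forests \cite{roy2012}. Closest to our mechanism is the fact that the median of independent symmetric variables with unequal scales benefits from the most accurate ones; see \cite{devroye2023} and its references. In political science, the cancellation of uninformed votes is called the miracle of aggregation \cite{converse1990}. Trees are dependent and biased, so here the cancellation has to be derived from the geometry of the partitions. For this we use two tools from \cite{klusowski2021}: the binary expansion of the endpoints of a node, and the formula for the overlap of two nodes.

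\paragraph{Organization.}
Section~\ref{sec:forests} defines voting forests. Section~\ref{sec:main} proves the three adaptation theorems, and Section~\ref{sec:tight} proves the lower bounds. Supporting lemmas are proved in Appendix~\ref{app}.

\section{Random forests}\label{sec:forests}

A tree is specified by a random variable $\Theta$, independent of the data. It consists of a partition of the cube into boxes and, independently, a subsample of $n_0\leq n$ observations drawn uniformly without replacement. Let $\bt=\bt(\bx,\Theta)$ be the box containing $\bx$, let $N(\bt)$ be the number of subsampled points in it, and let $\Yb_{\bt}$ be the mean of their responses.

Fix a minimum leaf size $N_0\geq1$. The vote of the tree on whether $f(\bx)$ exceeds $y$, and the margin of the forest, are
$$
v_{\bt}(y)=\big(2\cdot\ind{\Yb_{\bt}>y}-1\big)\ind{N(\bt)\geq N_0},\qquad V(y)=\E_\Theta[v_{\bt}(y)].
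$$
A tree with fewer than $N_0$ points in its leaf abstains. Both functions are nonincreasing and right-continuous in $y$. The \emph{voting forest} predicts
$$
\Yv(\bx)=\inf\{y:V(y)\leq0\},
$$
the lower median of the trees that do not abstain. If all of them abstain, it predicts $0$. We will repeatedly use the implication
\begin{equation}\label{eq:bracket}
V(y_-)>0>V(y_+)\quad\Longrightarrow\quad y_-<\Yv(\bx)\leq y_+.
\end{equation}
In bounds on the mean squared error we use the truncation $\Yv_B$ of $\Yv$ to $[-B,B]$. If $Y\in\{0,1\}$, then $\ind{\Yv(\bx)>1/2}$ is the ordinary majority vote classifier, and its excess risk is at most twice the root mean squared error of $\Yv$.

\paragraph{Centered tree with probabilities $(p_j)$ and depth $D$.}
\begin{enumerate}[(i)]
\item Start from the single node $[0,1]^d$.
\item In each current node, independently, draw a feature $j$ with probability $p_j$ and halve the node along that feature.
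\item Perform step (ii) $D$ times in all.
\end{enumerate}

Let $\bK=(K_1,\dots,K_d)$ count the splits along each feature on the path to $\bx$. The leaf is $\bt_{\bK}$, where $\bt_{\bk}$ denotes the dyadic box containing $\bx$ with sides $2^{-k_1},\dots,2^{-k_d}$. Write $|\cdot|$ for the $\ell_1$ norm and put
$$
m=\lfloor\log_2n\rfloor,\qquad \calK=\{\bk\in\{0,1,\dots\}^d:|\bk|\leq m\}.
$$

\paragraph{Untuned centered forest.}
\begin{enumerate}[(i)]
\item For each tree, draw $(p_j)$ uniformly from the probability simplex.
\item Independently, draw $D\in\{0,\dots,m\}$ with $\Prob(D=i)$ proportional to $\binom{i+d-1}{d-1}$.
\item Grow a centered tree with these parameters. Use $n_0=n$ and $N_0=1$.
\end{enumerate}

Given $D=i$, the Dirichlet integral shows that $\bK$ is uniform on the $\binom{i+d-1}{d-1}$ vectors with sum $i$. Hence $\bK$ is uniform on $\calK$, and $\Yv(\bx)$ is the median of the sample means over the nonempty boxes $\bt_{\bk}$, $\bk\in\calK$. We write $\widehat\bK$ for any $\bk$ that attains this median, and call it the \emph{deciding tree}.

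\begin{remark}
As in \cite{klusowski2021}, the endpoints of $\bt_{\bk}$ come from truncating the binary expansion of $\bx$. The midpoint of its $j^{\text{th}}$ side is $\bx^{(j)}+2^{-k_j}u_j(k_j)$, where
\begin{equation}\label{eq:digit}
u_j(k)=1/2-\big(2^k\bx^{(j)}\bmod1\big).
\end{equation}
The sign of $u_j(k)$ is determined by digit $k+1$ of $\bx^{(j)}$. The sides of two such boxes are nested, so
\begin{equation}\label{eq:overlap}
\lambda(\bt_{\bk}\cap\bt_{\bl})=2^{-(|\bk|+|\bl|+|\bk-\bl|)/2}.
\end{equation}
\end{remark}

\section{Main results}\label{sec:main}

By \eqref{eq:bracket}, it is enough to find the sign of the margin on either side of $f(\bx)$. We treat the mean $\E[V(y)]$ and the fluctuation $V(y)-\E[V(y)]$ separately. They play the roles of the approximation and estimation errors of an averaged forest.

For a box $\bt$ with $\mu(\bt)>0$, let
$$
\nu_{\bt}=n_0\mu(\bt),\qquad f_{\bt}=\E[Y\mid\bX\in\bt],\qquad s_{\bt}^2=\mathrm{VAR}(Y\mid\bX\in\bt)\in[\sigma_0^2,B^2].
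$$
Let $\Psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. This function is odd and increasing. Since $\Psi'\leq1$ and $|z\Psi'(z)|\leq1$,
\begin{equation}\label{eq:psi}
|\Psi(z)|\leq|z|,\qquad|\Psi(bz)-\Psi(z)|\leq|\log b|\quad(b>0).
\end{equation}
The next lemma applies to every voting forest.

\begin{lemma}\label{lmm:vote}
There is a constant $C$, depending only on $B/\sigma_0$, such that the following hold for every fixed box $\bt$ with $\mu(\bt)>0$ and every $y$.
\begin{enumerate}[(a)]
\item On $\{N(\bt)\geq N_0\}$, we have $\big|\E[v_{\bt}(y)\mid N(\bt)]-\Psi\big(\sqrt{N(\bt)}\,(f_{\bt}-y)/s_{\bt}\big)\big|\leq CN(\bt)^{-1/2}$.
\item If $\nu_{\bt}\geq2N_0$, then $\big|\E[v_{\bt}(y)]-\Psi\big(\sqrt{\nu_{\bt}}\,(f_{\bt}-y)/s_{\bt}\big)\big|\leq C\nu_{\bt}^{-1/2}$.
\item For every $\bx$ and $u>0$, $\Prob(|V(y)-\E[V(y)]|\geq u)\leq2\exp(-\lfloor n/n_0\rfloor u^2/2)$.
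\end{enumerate}
\end{lemma}

Part (b) shows how voting differs from averaging. A noisy tree has expected vote near zero. A strongly biased tree contributes only the sign of its bias, however large that bias may be.

\subsection{Centered forests with random split probabilities}

Suppose that $f$ is differentiable at $\bx\in(0,1)^d$. Let $\calS(\bx)=\{j:\partial_jf(\bx)\neq0\}$, and let $\Pi\bx'$ be the point that agrees with $\bx'$ on $\calS(\bx)$ and with $\bx$ elsewhere. We call $\bx$ \emph{regular} if, for every $q>0$,
\begin{equation}\label{eq:regular}
f(\bx')-f(\Pi\bx')=O(|\bx'-\bx|^q)\quad\text{as }\bx'\to\bx.
\end{equation}
Almost every point is regular if $f$ is $C^\infty$ on an open set of full measure. The same is true if $f$ is Lipschitz and its partial derivatives along the strong features are nonzero almost everywhere. Both facts are checked in Lemma~\ref{lmm:regular}.

\begin{theorem}[Untuned centered forests]\label{thm:main}
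Suppose that $\mu$ has a bounded density. For $\mu$-almost every regular point $\bx$, the following hold with $\calS=\calS(\bx)$ and $S=\#\calS$.
\begin{enumerate}[(a)]
\item For every $0<\gamma<1/(S+2)$,
\begin{equation}\label{eq:margin}
V\big(f(\bx)\pm n^{-\gamma}\big)\longrightarrow\mp\big(1-(S+2)\gamma\big)^d\quad\text{in probability}.
\end{equation}
Consequently, $\Prob(|\Yv(\bx)-f(\bx)|\leq n^{-\gamma})\to1$.
\item If the conditional laws of $Y$ given $\bX$ have uniformly bounded densities, then \eqref{eq:new} holds, and for every $j$,
$$
\frac{\widehat K_j}{\log_2n}\longrightarrow\frac{\ind{j\in\calS}}{S+2}\quad\text{in probability}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a regular point $\bx$ at which the conclusions of Lemma~\ref{lmm:typical} hold. Constants may depend on $\bx$. Associate with $\bk\in\calK$ the vector $\ba=\bk/\log_2n$. These vectors form a lattice that becomes uniformly distributed on the simplex $\Delta=\{\ba\in(0,\infty)^d:|\ba|<1\}$. Define
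$$
\beta(\ba)=\min_{j\in\calS}a_j,\qquad\rho(\ba)=(1-|\ba|)/2,
$$
with $\beta=\infty$ if $\calS$ is empty. By Lemma~\ref{lmm:typical}(a) and the bound on the density, $\bt=\bt_{\bk}$ satisfies
\begin{equation}\label{eq:nu}
\nu_{\bt}\asymp n2^{-|\bk|}=n^{2\rho(\ba)}\quad\text{uniformly in }\bk\in\calK.
\end{equation}

We first expand the bias. If $\ba$ stays in a compact subset of $\Delta$, the diameter of $\bt$ is polynomially small in $n$. Then \eqref{eq:regular} and differentiability give, uniformly for $\bx'\in\bt$,
$$
f(\bx')-f(\bx)=\sum_{j\in\calS}\partial_jf(\bx)\big(\bx'^{(j)}-\bx^{(j)}\big)+o(n^{-\beta(\ba)})+O(n^{-1}).
$$
By Lemma~\ref{lmm:typical}(a), the law $\mu(\cdot\mid\bt)$ is within $o(1)$ of the uniform law on $\bt$ in total variation. Integrating and using \eqref{eq:digit}, we obtain
\begin{equation}\label{eq:bias}
f_{\bt}-f(\bx)=\sum_{j\in\calS}\partial_jf(\bx)\,n^{-a_j}u_j(k_j)+o(n^{-\beta(\ba)})+O(n^{-1}),
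\end{equation}
uniformly on compact subsets of $\Delta$.

\medskip\noindent\emph{Mean of the margin.}
Let $y=f(\bx)+n^{-\gamma}$. We divide $\Delta$ according to which of $\gamma$, $\rho(\ba)$, and $(a_j)_{j\in\calS}$ is strictly the smallest. Call the corresponding regions $R_*$, $R_0$, and $(R_j)_{j\in\calS}$. They are disjoint open convex polytopes, and they cover $\Delta$ apart from finitely many hyperplanes. The region
$$
R_*=\{\ba\in\Delta:a_j>\gamma\text{ for }j\in\calS,\ |\ba|<1-2\gamma\}
$$
is a simplex with $\lambda(R_*)/\lambda(\Delta)=(1-(S+2)\gamma)^d$.

Fix a small $\eta>0$. For each region $R$, let $R^\eta$ be the compact convex set of points at distance at least $\eta$ from the complement of $R$. The sets $R^\eta$ account for all but a fraction $O(\eta)+o(1)$ of $\calK$. On them, Lemma~\ref{lmm:vote}(b) and \eqref{eq:nu} give
$$
\E[v_{\bt}(y)]=\Psi(z_{\bk})+o(1),\qquad z_{\bk}=\sqrt{\nu_{\bt}}\,(f_{\bt}-y)/s_{\bt}.
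$$
We evaluate $z_{\bk}$ by \eqref{eq:nu} and \eqref{eq:bias}. All three limits below are uniform.
\begin{itemize}
\item On $R_*^\eta$, we have $f_{\bt}-y=-n^{-\gamma}(1+o(1))$. Thus $z_{\bk}\to-\infty$ and the expected vote tends to $-1$.
\item On $R_0^\eta$, we have $|z_{\bk}|\leq Cn^{\rho(\ba)}(n^{-\beta(\ba)}+n^{-\gamma})\to0$, and the expected vote tends to $0$.
\item On $R_j^\eta$ with $j\in\calS$, we have $f_{\bt}-y=n^{-a_j}\big(\partial_jf(\bx)u_j(k_j)+o(1)\big)$ and $n^{\rho(\ba)-a_j}\to\infty$. If $|u_j(k_j)|\geq\eta$, the expected vote is $\mathrm{sgn}\big(\partial_jf(\bx)u_j(k_j)\big)+o(1)$.
\end{itemize}
To sum the votes of the third kind, put $\chi_j(k)=\mathrm{sgn}(u_j(k))\ind{|u_j(k)|\geq\eta}$. By Lemma~\ref{lmm:typical}(b), $\sum_{k<i}\chi_j(k)=o(i)$. The sum of $\chi_j$ over an interval in $\{0,\dots,m\}$ is therefore $o(m)$, uniformly over intervals. The same lemma shows that $(2\eta+o(1))m$ indices $k\leq m$ have $|u_j(k)|<\eta$. By convexity, each lattice line parallel to the $j^{\text{th}}$ axis meets $R_j^\eta$ in an interval. There are at most $(m+1)^{d-1}$ such lines, and $\#\calK\sim m^d/d!$. Hence $R_j^\eta$ contributes $O(\eta)+o(1)$ to $\E[V(y)]$. Letting $n\to\infty$ and then $\eta\to0$ gives
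$$
\E[V(y)]\longrightarrow-(1-(S+2)\gamma)^d.
$$
For $y=f(\bx)-n^{-\gamma}$, only the sign on $R_*$ changes.

\medskip\noindent\emph{Variance of the margin.}
Take either value of $y$. Apart from a fraction $O(\eta)+o(1)$, the pairs $(\bk,\bl)\in\calK^2$ satisfy
$$
|\bk|\leq(1-\eta)m,\qquad|\bl|\leq(1-\eta)m,\qquad|\bk-\bl|\geq\eta m.
$$
It suffices to show that the covariance of the two votes tends to zero along any sequence of such pairs. Let
$$
Z_{\bk}=\sum_{i=1}^n(Y_i-y)\ind{\bX_i\in\bt_{\bk}}.
$$
The vote of $\bt_{\bk}$ equals $2\cdot\ind{Z_{\bk}>0}-1$ unless the box is empty, which has probability $o(1)$. A summand of $Z_{\bk}$ has variance of exact order $2^{-|\bk|}$ and third absolute moment $O(2^{-|\bk|})$. Its covariance with the corresponding summand of $Z_{\bl}$ is $O\big(\mu(\bt_{\bk}\cap\bt_{\bl})+\mu(\bt_{\bk})\mu(\bt_{\bl})\big)$. By \eqref{eq:overlap}, the correlation of $Z_{\bk}$ and $Z_{\bl}$ is $O(2^{-|\bk-\bl|/2})=o(1)$.

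Both $n2^{-|\bk|}$ and $n2^{-|\bl|}$ diverge, so Lyapunov's theorem shows that the standardized pair converges to two independent standard normal variables. The limit law is continuous, and so the joint distribution functions converge uniformly. The covariance of the votes therefore tends to zero, whatever the means of $Z_{\bk}$ and $Z_{\bl}$ may be. Thus $\mathrm{VAR}(V(y))\to0$. This proves \eqref{eq:margin}, and \eqref{eq:bracket} completes part (a).

\medskip\noindent\emph{The deciding tree.}
Put $e(\ba)=\min\{\beta(\ba),\rho(\ba)\}$ and fix $\zeta>0$. We claim that with probability tending to one,
\begin{equation}\label{eq:alltrees}
|\Yb_{\bt_{\bk}}-f(\bx)|\geq n^{-e(\ba)-2\zeta}\quad\text{for every }\bk\in\calK\text{ with }N(\bt_{\bk})\geq1.
\end{equation}
Since $\#\calK\leq(m+1)^d$, it is enough to bound the failure probability of each box by $Cn^{-\zeta}$.

Suppose first that $\rho(\ba)\leq\beta(\ba)+\zeta$. The right side of \eqref{eq:alltrees} is then at most $n^{-\rho(\ba)-\zeta}$. The mean of $N$ independent variables with densities bounded by $H$ has density bounded by $H\sqrt{2N}$ \cite[Theorem 1.2]{rudelson2015}. Conditioning on $N(\bt)$ and using \eqref{eq:nu}, the failure probability is at most
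$$
Cn^{-\rho(\ba)-\zeta}\,\E\big[\sqrt{N(\bt)}\big]\leq Cn^{-\zeta}.
$$

Suppose next that $\rho(\ba)>\beta(\ba)+\zeta$. For large $n$, Lemma~\ref{lmm:typical}(c) gives $|f_{\bt}-f(\bx)|\geq2n^{-\beta(\ba)-\zeta/2}$. Failure then requires $|\Yb_{\bt}-f_{\bt}|\geq n^{-\beta(\ba)-\zeta/2}$. As $N(\bt)$ is binomial,
\begin{equation}\label{eq:leafvar}
\E\big[(\Yb_{\bt}-f_{\bt})^2\ind{N(\bt)\geq1}\big]\leq\E\Big[\frac{2s_{\bt}^2}{1+N(\bt)}\Big]\leq\frac{2B^2}{\nu_{\bt}}.
\end{equation}
By Markov's inequality, the failure probability is at most $Cn^{2\beta(\ba)+\zeta-2\rho(\ba)}\leq Cn^{-\zeta}$. This proves \eqref{eq:alltrees}.

The inequality $e(\ba)\geq\gamma'$ means that $a_j\geq\gamma'$ on $\calS$ and $|\ba|\leq1-2\gamma'$. No nonnegative vector satisfies this when $\gamma'>1/(S+2)$. As $\gamma'\uparrow1/(S+2)$, the set of solutions shrinks to the point with coordinates $\ind{j\in\calS}/(S+2)$. Now apply \eqref{eq:alltrees} to $\widehat\bK$ and compare with part (a). With probability tending to one,
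$$
n^{-1/(S+2)-2\zeta}\leq|\Yv(\bx)-f(\bx)|\leq n^{-\gamma}\qquad\text{and}\qquad e(\widehat\bK/\log_2n)\geq\gamma-2\zeta.
$$
Since $\gamma<1/(S+2)$ and $\zeta>0$ are arbitrary, part (b) follows.
\end{proof}

\begin{remark}
By \eqref{eq:alltrees}, the vote has the same exponent as the best tree in the forest, chosen with knowledge of $f(\bx)$ and of the noise. The average of the same trees has no polynomial rate. Indeed, a fixed box with $|\bk|=m$ contains exactly one observation with probability bounded away from zero. That observation then has weight at least $1/\#\calK$, so the variance of the average is at least $c(\log n)^{-2d}$.
\end{remark}

\begin{remark}
Part (b) gives a way to learn the split probabilities, as asked in \cite[Section 3.3]{klusowski2021}. If $f$ is real analytic and nonconstant, then $\calS(\bx)$ equals the global set $\calS$ of strong features almost everywhere. Run the forest on a second sample, at a single point drawn from $\mu$. Then $\widehat K_j/|\widehat\bK|\to\ind{j\in\calS}/S$ in probability. This requires neither additivity nor independent features. It covers $f(\bx)=(\bx^{(1)}-1/2)(\bx^{(2)}-1/2)$ under the uniform design, where no split of the root decreases the population impurity.
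\end{remark}

\subsection{Shifted subspace forests}

Theorem~\ref{thm:main} is pointwise, and it gives no bound on the $o(1)$ term in the exponent. We now obtain a uniform bound on the mean squared error with only a logarithmic loss. Random shifts balance the biased votes at every point, and subsampling makes the margin concentrate. We cut on the logistic scale so that the balance persists near the boundary of the cube. Let $\delta=1/\log n$ and $z_j=\log\big(\bx^{(j)}/(1-\bx^{(j)})\big)$.

\paragraph{Shifted subspace forest.}
\begin{enumerate}[(i)]
\item For each tree, draw $A$ uniformly from the $2^d$ subsets of the features, in the spirit of Ho \cite{ho1998}.
\item Set $h_j=\delta n^{-1/(\#A+2)}$ for $j\in A$, and $h_j=\delta$ otherwise.
\item Cut each feature $j$ along a grid of spacing $h_j$ in the variable $z_j$, with independent uniform offsets.
\item Use $n_0=\lfloor n\delta^2\rfloor$ and $N_0=\lceil1/\delta\rceil$.
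\end{enumerate}

\begin{assumption}\label{ass:slope}
The density $g$ of $\bX$ and the function $\sigma$ are continuous and positive on $[0,1]^d$. The function $f$ is $C^1$ and depends only on a set $\calS$ of $S$ features. For every $j$ we have $|\partial_jf|\leq L$ and, with $\kappa=2^{-d-2}/d$,
\begin{equation}\label{eq:slope}
|\partial_jf(\bx')-\partial_jf(\bx)|\leq\kappa|\partial_jf(\bx)|\quad\text{whenever }\|\bx'-\bx\|_\infty\leq\delta.
\end{equation}
\end{assumption}

Every linear model satisfies \eqref{eq:slope}, however small its coefficients. For large $n$, so does every $C^1$ function whose strong partial derivatives do not vanish on the cube. The condition also holds for $\sum_{j\in\calS}\bx^{(j)}+\varphi(\bx)$ whenever $\varphi$ is a $C^1$ function of the features in $\calS$ with $|\partial_j\varphi|\leq\kappa/3$. Hence, for Gaussian noise and sufficiently large $B$ and $L$, no estimator improves on $n^{-2/(S+2)}$ over this class, even if $\calS$ is known \cite{stone1982}.

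\begin{theorem}[Shifted subspace forests]\label{thm:mse}
Under Assumption~\ref{ass:slope}, for all large $n$,
$$
\E\big[(\Yv_B(\bX)-f(\bX))^2\big]\leq Cn^{-\frac2{S+2}}(\log n)^{2d+4}.
$$
The constant and the threshold for $n$ depend only on $d$, $B$, $\sigma_0$, $L$, $g$, and the modulus of continuity of $\sigma$.
\end{theorem}

\begin{proof}
Fix $\bx\in(0,1)^d$ and condition on $A$. All $o(1)$ terms are uniform in $\bx$, $f$, $A$, and the offsets. In the variables $z_j$, the leaf is a box with sides $h_j$ and center $(z_j+h_jU_j)_j$, where the $U_j$ are independent and uniform on $[-1/2,1/2]$. Put $w_j=\bx^{(j)}(1-\bx^{(j)})$, the derivative of $\bx^{(j)}$ with respect to $z_j$. Since $\log w_j$ is $1$-Lipschitz in $z_j$, each $w_j$ varies by a factor $1+O(\delta)$ across the leaf. Also, every point $\bx'$ of the leaf has $\|\bx'-\bx\|_\infty\leq\delta$. The design density in the new variables is therefore constant on the leaf up to a factor $1+o(1)$, and
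$$
\nu_{\bt}=(1+o(1))\nu_A,\qquad s_{\bt}=(1+o(1))\sigma(\bx),\qquad\text{where }\nu_A=n_0g(\bx)\prod_{j=1}^dw_jh_j.
$$
By \eqref{eq:slope}, the derivative of $f$ with respect to $z_j$ equals $\partial_jf(\bx)w_j$ throughout the leaf, up to a relative error $\kappa+o(1)$. With $c_j=\partial_jf(\bx)w_jh_j$ and $\xi=\sum_jc_jU_j$, it follows that
\begin{equation}\label{eq:linearize}
|f_{\bt}-f(\bx)-\xi|\leq b,\qquad b=(\kappa+o(1))\,d\max_j|c_j|,
\end{equation}
where $b$ can be taken not to depend on the offsets.

We claim that the trees of every type $A$ are nearly balanced at the true value:
\begin{equation}\label{eq:balanced}
\big|\E[v_{\bt}(f(\bx))\mid A]\big|\leq2d\kappa+o(1)=2^{-d-1}+o(1).
\end{equation}
Suppose that $\nu_A\leq\delta^{-3/2}$. Since $|f_{\bt}-f(\bx)|\leq dL\delta$, Lemma~\ref{lmm:vote}(a) and \eqref{eq:psi} bound the left side by $CN_0^{-1/2}+C\delta\sqrt{\nu_A}=o(1)$. Suppose instead that $\nu_A>\delta^{-3/2}$. Then Lemma~\ref{lmm:vote}(b) applies for large $n$, and together with \eqref{eq:psi} it gives
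$$
\E[v_{\bt}(f(\bx))\mid A]=\E\big[\psi(f_{\bt}-f(\bx))\mid A\big]+o(1),\qquad\psi(u)=\Psi\big(\sqrt{\nu_A}\,u/\sigma(\bx)\big).
$$
By \eqref{eq:linearize}, the expectation on the right lies between $\E[\psi(\xi-b)]$ and $\E[\psi(\xi+b)]$. It vanishes if every $c_j$ does. Otherwise, $\xi$ has an independent summand that is uniform on an interval of length $\max_j|c_j|$. The laws of $\xi\pm b$ are then within $b/\max_j|c_j|$ of that of $\xi$ in total variation. Since $|\psi|\leq1$, and $\E[\psi(\xi)]=0$ by symmetry, \eqref{eq:balanced} follows.

Now suppose that $\nu_{\calS}>\delta^{-3/2}$, and let $r_n=dLn^{-1/(S+2)}+3B/\sqrt{\nu_{\calS}}$. When $A=\calS$, we have $|f_{\bt}-f(\bx)|\leq dLn^{-1/(S+2)}$. By Lemma~\ref{lmm:vote}(b), the expected vote of such a tree at $f(\bx)+r_n$ is at most $\Psi(-3)+o(1)\leq-0.9$. For the other types we use \eqref{eq:balanced} and monotonicity in $y$. Thus, for large $n$,
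$$
\E[V(f(\bx)+r_n)]\leq-0.9\cdot2^{-d}+2^{-d-1}+o(1)\leq-2^{-d-2}.
$$
Likewise $\E[V(f(\bx)-r_n)]\geq2^{-d-2}$. By Lemma~\ref{lmm:vote}(c) and \eqref{eq:bracket}, the error exceeds $r_n$ with probability at most $4\exp(-c\log^2n)$. If $\nu_{\calS}\leq\delta^{-3/2}$, we bound the truncated error by $2B$. In both cases,
$$
\E\big[(\Yv_B(\bx)-f(\bx))^2\big]\leq Cn^{-2/(S+2)}+C\min\{1,\delta^{-2}/\nu_{\calS}\}.
$$
Finally, $\nu_{\calS}\geq c\,\delta^{d+2}n^{2/(S+2)}\prod_jw_j$. With $\epsilon=\delta^{-d-4}n^{-2/(S+2)}$, the minimum is at most $C(\epsilon/\prod_jw_j)^{1-\delta}$. We have $\epsilon^{-\delta}\leq n^\delta=e$ and $\int_0^1(u(1-u))^{\delta-1}du=O(1/\delta)$. Integration over $\bx$ gives the bound $C\epsilon\delta^{-d}$, as claimed.
\end{proof}

\begin{remark}
Linear models are the examples that show the exponent in \eqref{eq:old} to be sharp \cite[Section 4]{klusowski2021}. On these models, for $S\geq2$, the vote in Theorem~\ref{thm:mse} is polynomially more accurate than the averaged centered forest that is given $\calS$.
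\end{remark}

\subsection{Centered forests with random depth}

Voting can also take the place of pruning. Here no regularity of $f$ or $\mu$ is needed, because we do not ask the biased trees to cancel. We make deep trees more common than shallow ones, so that trees of the right depth outnumber all the shallower ones together. The still deeper trees are more common again, but their votes are balanced. Let $\tau=\lceil\sqrt{\log_2n}\,\rceil$.

\paragraph{Centered forest with random depth.}
\begin{enumerate}[(i)]
\item For each tree, draw $I\in\{1,\dots,2\tau\}$ with $\Prob(I=i)=2^i/Z$, where $Z=2^{2\tau+1}-2$.
\item Grow a centered tree with $p_j=1/d$ and depth $D=d\tau I$.
\item Use $n_0=\lfloor n2^{-5\tau}\rfloor$ and $N_0=2^{5\tau}$.
\end{enumerate}

\begin{theorem}[Random depth]\label{thm:depth}
For every design $\mu$, every $f$, and all large $n$,
$$
\E\big[(\Yv_B(\bX)-f(\bX))^2\big]\leq\min_{\mathcal Q}\sum_{Q\in\mathcal Q:\,\mu(Q)>0}\Big(2\mu(Q)\,\mathrm{osc}(f,Q)^2+\frac{e^{C\sqrt{\log n}}}{n}\Big).
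$$
Here $\mathcal Q$ ranges over partitions into dyadic cubes, of possibly unequal sides at least $1/n$, and $\mathrm{osc}(f,Q)=\sup_Qf-\inf_Qf$. The constant and the threshold for $n$ depend only on $d$, $B$, and $\sigma_0$.
\end{theorem}

\begin{proof}
Fix $\bx$ in a dyadic cube $Q$ of side $2^{-k}\geq1/n$, and let $i_0=\lceil k/\tau\rceil\leq\tau$. Given $I$, each $K_j$ is binomial with mean $\tau I$ and at most $2d\tau^2$ trials. By Hoeffding's inequality,
\begin{equation}\label{eq:counts}
\Prob\big(\max_j|K_j-\tau I|\geq u\tau\mid I\big)\leq2de^{-u^2/d}.
\end{equation}
Call a tree \emph{coarse} if $\bt\not\subseteq Q$, that is, if some $K_j<k$. Its probability is at most
$$
\frac{2^{i_0}}Z\Big(2+\sum_{u\geq1}2^u\cdot2de^{-u^2/d}\Big)=:C_d\frac{2^{i_0}}Z.
$$
Choose an integer $u_0$, depending only on $d$, with $2^{u_0}\geq8C_d$ and $2de^{-u_0^2/d}\leq1/2$. For large $n$ we have $i_0+u_0\leq2\tau$. Put $\pi=\Prob(I=i_0+u_0)\geq2^{-2\tau}$. Call a tree \emph{suitable} if $I=i_0+u_0$ and $\max_j|K_j-\tau I|<u_0\tau$. Coarse trees have probability at most $\pi/8$, and by \eqref{eq:counts} suitable trees have probability at least $\pi/2$. A suitable tree satisfies $Q'\subseteq\bt\subseteq Q$, where $Q'=Q'(\bx)$ is the dyadic cube of side $2^{-k-(2u_0+1)\tau}$ containing $\bx$.

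Let $\nu=n_0\mu(Q')$, and suppose first that $\nu\geq2N_0$. Set $y=\sup_Qf+B/\sqrt\nu$. By Lemma~\ref{lmm:vote}(b), a suitable tree has expected vote at most $\Psi(-1)+o(1)\leq-1/2$. A tree that is not coarse has $f_{\bt}\leq y$ or abstains almost surely. By Lemma~\ref{lmm:vote}(a), its expected vote is at most $CN_0^{-1/2}=o(\pi)$. Therefore
$$
\E[V(y)]\leq-\pi/4+\pi/8+o(\pi)\leq-\pi/10.
$$
Lemma~\ref{lmm:vote}(c) gives $\Prob(V(y)\geq0)\leq2\exp(-2^\tau/200)\leq1/n$. The same argument applies at $\inf_Qf-B/\sqrt\nu$ with the signs reversed. By \eqref{eq:bracket},
$$
\E\big[(\Yv_B(\bx)-f(\bx))^2\big]\leq2\,\mathrm{osc}(f,Q)^2+CN_0/\nu.
$$
This also holds when $\nu<2N_0$, since the left side is at most $4B^2$. The integral of $1/\mu(Q'(\bx))$ over $Q$ with respect to $\mu$ is at most the number of subcubes, which is $2^{d(2u_0+1)\tau}$. Integrating and summing over $Q\in\mathcal Q$ proves the theorem.
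\end{proof}

\begin{remark}
Suppose that $f$ is H\"older of order $s\leq1$, and that $O(2^{kd_0})$ dyadic cubes of side $2^{-k}$ have positive mass, for some $d_0\geq1$. A uniform partition gives the rate $n^{-2s/(2s+d_0)+o(1)}$, with no knowledge of $s$ or $d_0$. For a step function on $[0,1]$ with one jump and a uniform design, a partition with $O(\log n)$ intervals gives $n^{-1+o(1)}$. Estimators that are linear in the responses, which include all averaged purely random forests, cannot improve on $n^{-1/2}$ uniformly over such functions \cite{hayakawa2020}.
\end{remark}

\begin{remark}
Replacing $\E_\Theta$ by an average over $M$ independent trees changes $V(y)$ by more than $u$ with probability at most $2e^{-Mu^2/2}$. Theorem~\ref{thm:main} therefore holds for finite forests whenever $M\to\infty$, however slowly. Theorems~\ref{thm:mse} and \ref{thm:depth} hold when $M\geq n/n_0$.
\end{remark}

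Table~\ref{tab:rates} compares the rates for sparse functions, including those proved in the next section.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Rule & Given & Functions & Squared error\\
\midrule
\cite{klusowski2021} & average & $\calS$ & Lipschitz & $n^{-\alpha_S}$\\
Theorem~\ref{thm:average} & average & $S=1$ & analytic, monotone & at best $n^{-4/(d+4)}$\\
Theorem~\ref{thm:main} & vote & nothing & piecewise smooth, a.e.\ point & $n^{-2/(S(\bx)+2)}$\\
Theorem~\ref{thm:mse} & vote & nothing & Assumption~\ref{ass:slope} & $n^{-2/(S+2)}$\\
Theorem~\ref{thm:worst} & vote & $S$ & Lipschitz, worst case & $n^{-2/(r+2)}$\\
\bottomrule
\end{tabular}
\caption{Rates for sparse regression functions, up to factors $n^{o(1)}$.}
\label{tab:rates}
\end{table}

\section{Tightness of bounds}\label{sec:tight}

In this section $\bX$ is uniform and $Y=f(\bX)+\varepsilon$, where $\varepsilon$ is standard normal and independent of $\bX$. We take $B$ large enough that Assumption~\ref{ass:data} holds for all the functions considered.

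We first show that no way of growing trees without the responses makes their average adapt to sparsity. Such an average has the form
\begin{equation}\label{eq:linear}
\widehat Y(\bx)=\sum_{i=1}^nW_iY_i,\qquad W_i\geq0,
\end{equation}
with weights that depend only on $\bx$, the features $\bX_1,\dots,\bX_n$, and independent randomness. This includes centered forests with any fixed law for their parameters, Mondrian forests, and forests that split at empirical medians \cite{duroux2018}. The proof adapts the classical saturation argument for positive linear operators \cite{korovkin1960}.

\begin{theorem}\label{thm:average}
Let $\calF_0$ consist of $1+\exp(\bx^{(1)})$ and the $2d$ functions $\exp(\pm\bx^{(j)})$. There is a constant $c>0$, depending only on $d$, such that every predictor \eqref{eq:linear} satisfies, for all $n$ and $\bx$,
$$
\sum_{f\in\calF_0}\Prob_f\big(|\widehat Y(\bx)-f(\bx)|\geq cn^{-2/(d+4)}\big)\geq1/4.
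$$
Consequently, $\max_{f\in\calF_0}\E_f[(\widehat Y(\bX)-f(\bX))^2]\geq c^2n^{-4/(d+4)}/(8d+4)$.
\end{theorem}

\begin{proof}
Let $\epsilon=n^{-2/(d+4)}/8$ and $b_f=\sum_iW_if(\bX_i)-f(\bx)$. Given the features and the weights, the error is normal with mean $b_f$ and variance $\sum_iW_i^2$. Let $N$ count the observations within Euclidean distance $\sqrt{32d\epsilon}$ of $\bx$. Then $\E[N]\leq C\epsilon^{-2}$, so $N\leq2C\epsilon^{-2}$ with probability at least $1/2$. We work on this event.

Suppose that $|b_f|\leq\epsilon$ for all $f\in\calF_0$. Comparing $1+\exp(\bx^{(1)})$ with $\exp(\bx^{(1)})$ gives $|\sum_iW_i-1|\leq2\epsilon\leq1/4$. Write $b_j^\pm$ for the bias of $\exp(\pm\bx^{(j)})$. Since $u^2\leq e^u+e^{-u}-2$,
$$
\sum_iW_i\big(\bX_i^{(j)}-\bx^{(j)}\big)^2\leq e^{-\bx^{(j)}}b_j^++e^{\bx^{(j)}}b_j^-+2\Big(1-\sum_iW_i\Big)\leq8\epsilon.
$$
Summing over $j$ shows that the points outside the ball have total weight at most $1/4$. The $N$ points inside it have total weight at least $1/2$, and hence $\sum_iW_i^2\geq1/(4N)\geq c\epsilon^2$.

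Thus, for some $f\in\calF_0$, either $|b_f|>\epsilon$ or the conditional standard deviation is at least $c\epsilon$. In both cases the error exceeds a constant multiple of $\epsilon$ with conditional probability at least $1/2$. This proves the first claim. The second follows by integrating over $\bx$.
\end{proof}

The functions in $\calF_0$ satisfy the hypotheses of Theorems~\ref{thm:main} and \ref{thm:mse} with $S=1$. Voting attains the exponent $2/3$ for all of them in every dimension. This exceeds $4/(d+4)$ as soon as $d\geq3$.

It is natural to ask whether Theorem~\ref{thm:main} can be made uniform over the Lipschitz class. In general it cannot, although voting still lowers the effective dimension. For $1\leq S\leq d$, let $\calF_S$ be the set of $C^1$ functions of at most $S$ features with $|f|\leq1$ and $|\partial_jf|\leq1$. By a \emph{midpoint forest} we mean any voting forest with $n_0=n$ and $N_0=1$ whose trees use midpoint splits and have depth at most $m$. The law of the trees is arbitrary, provided that it does not depend on the data or on $f$.

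\begin{theorem}\label{thm:worst}
Let $r$ be the least integer with $\binom rS>\frac12\binom dS$. For all large $n$,
$$
c\big(n\log^{2d+2}n\big)^{-\frac2{r+2}}\leq\inf\sup_{f\in\calF_S}\E\big[(\Yv_B(\bX)-f(\bX))^2\big]\leq Cn^{-\frac2{r+2}},
$$
where the infimum is over midpoint forests.
\end{theorem}

\begin{proof}
For the upper bound, let each tree choose a uniform set $A$ of $r$ features and halve each of them $k=\lfloor(\log_2n)/(r+2)\rfloor$ times. Except with probability $O(\exp(-n^{2/(r+2)}))$, none of the $\binom dr$ possible leaves at $\bx$ is empty. A fraction at least $\binom rS/\binom dS>1/2$ of the sets $A$ contain all the strong features. The median therefore lies between the smallest and the largest prediction of these trees. By \eqref{eq:leafvar}, each has mean squared error $O(4^{-k}+2^{rk}/n)$. Summing over the finitely many sets $A$ gives the bound.

For the lower bound, let $k$ be the least integer with $2^{(r+2)k}\geq nm^{2d+2}$. Fix a smooth function $\phi$ with period $1$ and mean zero, such that $|\phi|\leq1$ and $\phi=1$ on $[0,1/4]$. Put $h=2^{-k}/\|\phi'\|_\infty$. For each set $\calS$ of size $S$, define
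$$
f_{\calS}(\bx)=h\prod_{j\in\calS}\phi(2^k\bx^{(j)}).
$$
Then $\pm f_{\calS}\in\calF_S$. We generate the data for all these functions from the same features and errors. Fix $\bx$ with $(2^k\bx^{(j)}\bmod1)\leq1/4$ for every $j$. Such points have total volume $4^{-d}$, and $f_{\calS}(\bx)=h$ for every $\calS$.

For a nonempty box $\bt_{\bl}$, let $\overline\varepsilon$ and $\overline f_{\calS}$ be the sample means of $\varepsilon_i$ and $f_{\calS}(\bX_i)$ over the box. Call the box \emph{quiet} if $|\overline\varepsilon|\leq h/4$. Say that it \emph{misses} $\calS$ if $l_j\leq k$ for some $j\in\calS$. With probability tending to one, uniformly in $\bx$, the following hold for all nonempty boxes with $\bl\in\calK$ and all $\calS$.
\begin{enumerate}[(i)]
\item If the box is quiet, then $l_j>k$ for at most $r-1$ features.
\item If the box misses $\calS$, then $|\overline f_{\calS}|\leq|\overline\varepsilon|$.
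\end{enumerate}
Indeed, given the features, $\overline\varepsilon$ is normal with variance $1/N$, where $N=N(\bt_{\bl})$. A box with $|\bl|\geq rk$ is thus quiet with probability at most $Ch\sqrt{n2^{-rk}}\leq Cm^{-d-1}$. If a box misses $\calS$, then $f_{\calS}$ has mean zero over it, so $\E[N\overline f_{\calS}^{\,2}\mid N]\leq h^2$. Hence (ii) fails for that box with probability at most $C\E[\sqrt N|\overline f_{\calS}|]\leq Ch$. A union bound over the $O(m^d)$ boxes and sets proves both statements.

Assume (i) and (ii), and suppose that the error at $\bx$ is less than $h/4$ under both $f_{\calS}$ and $-f_{\calS}$. Truncation is then inactive, and not all trees abstain. The two margins satisfy $V^+(3h/4)>0\geq V^-(-3h/4)$. For a nonempty box, put $\theta=3h/4-\overline f_{\calS}\geq-h/4$. Half the difference between its two votes is
$$
\ind{\overline\varepsilon>\theta}-\ind{\overline\varepsilon>-\theta}.
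$$
This is positive only if $\theta<\overline\varepsilon\leq-\theta$, which forces the box to be quiet. If the box is quiet and misses $\calS$, then (ii) gives $\theta\geq h/2$, and the difference equals $-1$. Since $V^+(3h/4)-V^-(-3h/4)>0$, we conclude that
\begin{equation}\label{eq:majority}
\Prob_\Theta(\bt\text{ is quiet and does not miss }\calS)>\Prob_\Theta(\bt\text{ is quiet and misses }\calS).
\end{equation}
By (i), a quiet box misses all but at most $\binom{r-1}S\leq\frac12\binom dS$ of the sets $\calS$. Summing over $\calS$ shows that \eqref{eq:majority} cannot hold for all of them. So the error at $\bx$ is at least $h/4$ for one of the $2\binom dS$ functions $\pm f_{\calS}$. Taking expectations and integrating over $\bx$, the sum of their mean squared errors is at least $ch^2$. This is the stated lower bound.
\end{proof}

For $S=1$ we have $r=\lfloor d/2\rfloor+1$, and for fixed $S$ and large $d$ we have $r\sim2^{-1/S}d$. The functions in the lower bound oscillate on a scale that shrinks with $n$, so the coarse trees all make the same mistake and their votes add up. For a fixed smooth function, the mistakes of the coarse trees change sign from one scale to another at almost every point. This is why the effective dimension drops from $r$ in Theorem~\ref{thm:worst} to $S(\bx)$ in Theorem~\ref{thm:main}.

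\appendix
\section{Supplementary results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lmm:vote}]
Write $N=N(\bt)$ and $\nu=\nu_{\bt}$. Given $N$, the responses in $\bt$ are i.i.d.\ with mean $f_{\bt}$, variance at least $\sigma_0^2$, and third absolute central moment at most $8B^3$. Part (a) is the Berry--Esseen theorem.

For (b), $N$ is binomial with mean $\nu$, so $\Prob(N<\nu/2)\leq4/\nu$. On the complementary event, $N\geq N_0$. By (a) and \eqref{eq:psi}, the conditional mean of the vote then differs from $\Psi(\sqrt\nu(f_{\bt}-y)/s_{\bt})$ by at most
$$
CN^{-1/2}+\tfrac12|\log(N/\nu)|\leq C\nu^{-1/2}+|N-\nu|/\nu.
$$
Now use $\E|N-\nu|\leq\sqrt\nu$.

For (c), averaging the vote over the partition gives a symmetric function of $n_0$ observations with values in $[-1,1]$. The margin $V(y)$ is the U-statistic with this kernel, and the bound is Hoeffding's inequality for U-statistics \cite[Section 5]{hoeffding1963}.
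\end{proof}

\begin{lemma}\label{lmm:typical}
Suppose that $\mu$ has a bounded density $g$. For $\mu$-almost every $\bx$, there is a constant $c=c(\bx)>0$ such that the following hold.
\begin{enumerate}[(a)]
\item For all $\bk$, $\mu(\bt_{\bk})\geq c2^{-|\bk|}$. As $\min_jk_j\to\infty$, the total variation distance between $\mu(\cdot\mid\bt_{\bk})$ and the uniform law on $\bt_{\bk}$ tends to zero.
\item Each sequence $(u_j(k))_{k\geq0}$ is equidistributed in $[-1/2,1/2]$.
\item If $\partial_jf(\bx)$ exists and is nonzero, then $|f_{\bt_{\bk}}-f(\bx)|\geq c2^{-k_j}(1+|\bk|)^{-d-1}$ for all $\bk$.
\end{enumerate}
\end{lemma}

\begin{proof}
The strong differentiation theorem \cite{jmz1935} states that, at almost every $\bx$, the averages of a bounded function over axis-parallel boxes containing $\bx$ converge to its value at $\bx$ as the diameter tends to zero. Applying it to $|g-q|$ for every rational $q$ gives, almost everywhere,
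$$
2^{|\bk|}\int_{\bt_{\bk}}|g-g(\bx)|\,d\lambda\longrightarrow0\quad\text{as }\min_jk_j\to\infty.
$$
Since $g(\bx)>0$ for $\mu$-almost every $\bx$, this proves the second claim in (a). It proves the first when all $k_j$ are at least some $k_0(\bx)$. The remaining cases follow from $\bt_{\bk}\supseteq\bt_{\bk+(k_0,\dots,k_0)}$. Part (b) is Borel's normal number theorem.

For (c), fix $j$ and an integer $q\geq1$. Let $E$ be the set of $\bx$ such that $|f(\bx')-f(\bx)|\geq|\bx'-\bx|/q$ whenever $\bx'\in[0,1]^d$ differs from $\bx$ only in coordinate $j$, and by at most $1/q$. Its complement is a projection of a Borel set, so $E$ is Lebesgue measurable. Every point with $\partial_jf(\bx)\neq0$ belongs to $E$ for some $q$.

Fix $y\in\mathbb R$ and $\epsilon>0$. On a segment of length $1/q$ parallel to the $j^{\text{th}}$ axis, the set $E\cap\{|f-y|\leq\epsilon\}$ has diameter at most $2q\epsilon$. On a whole line in that direction, it thus has length at most $2q^2\epsilon$. Apply this with $y=f_{\bt}$ in each dyadic box $\bt$ with sides $(2^{-k_i})_i$ and $\mu(\bt)>0$. By Fubini's theorem,
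$$
\lambda\{\bx\in E:\mu(\bt_{\bk})>0,\ |f_{\bt_{\bk}}-f(\bx)|\leq\epsilon\}\leq2q^2\epsilon\,2^{k_j}.
$$
Take $\epsilon=c2^{-k_j}(1+|\bk|)^{-d-1}$ and sum over all $\bk$. The points of $E$ at which (c) fails with constant $c$ have $\mu$-measure $O(q^2c)$. Letting $c\to0$ and taking the union over $q$ and $j$ completes the proof.
\end{proof}

\begin{lemma}\label{lmm:regular}
Lebesgue almost every point is regular in each of the following cases.
\begin{enumerate}[(a)]
\item The function $f$ is $C^\infty$ on an open set of full measure.
\item The function $f$ is Lipschitz and depends only on $\calS$, and $\partial_jf\neq0$ almost everywhere for each $j\in\calS$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\varphi$ is $C^1$, the set $\{\varphi=0,\nabla\varphi\neq0\}$ is a hypersurface and has measure zero. In case (a), remove these sets for the countably many partial derivatives $\varphi$ of $f$, of all orders. At a remaining point, if $\partial_jf$ vanishes then, by induction, so do all its derivatives. Taylor's theorem gives $\partial_jf(\bx')=O(|\bx'-\bx|^q)$ for every $q$ and every $j\notin\calS(\bx)$. Integrating along the segment from $\Pi\bx'$ to $\bx'$ gives \eqref{eq:regular}.

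In case (b), $f$ is differentiable almost everywhere by Rademacher's theorem. At almost every such point $\calS(\bx)=\calS$, and the left side of \eqref{eq:regular} is zero.
\end{proof}

\end{document}
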